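# ONE-STEP ESTIMATION FOR HIGH-DIMENSIONAL REGRESSION MODELS WITH NONSMOOTH OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The one-step estimator of a smooth functional in high-dimensional M-estimation is known to be asymptotically linear when the objective is twice differentiable, and both the regression function and the correction direction are estimated faster than $n^{-1/4}$. We obtain the same expansion for objectives with kinks, using a direction estimator that is merely consistent. We assume that the expected objective is smooth and strongly concave at its maximizer. We also assume that the initial error is small, both in norm and in width relative to a known dictionary, as it is for the lasso. The required rate depends on the roughness of the objective, and is optimal for sparse quantile regression. Specifically, suppose that the $p$ covariates are bounded and well conditioned, with bounded directional fourth moments, and that the conditional error densities are $\alpha$-Hölder, $\alpha\ge1/2$, and bounded below at zero. If $p\to\infty$ and the sparsity satisfies $2\le s\le p^{1/3}$ and $s\log p=o(n)$, then the minimax rate for one coefficient is $n^{-1/2}+(s\log p/n)^{(4\alpha+1)/(4\alpha+2)}$. The root-$n$ threshold for $s\log p$ is therefore $n^{2\alpha/(4\alpha+1)}$, and it is attained without sparsity of the inverse Hessian.

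**Key words and phrases:** Confidence intervals, M-estimation, minimax rate, nonsmooth objective, one-step estimator, quantile regression.

## 1. Introduction

Regularized estimators in high-dimensional regression have a bias that invalidates the usual confidence intervals. Zhang and Zhang (2014) and van de Geer et al. (2014) remove this bias for individual coefficients. Wang et al. (2024) treat a smooth functional $\mathfrak F(f_0)$ of the maximizer of a general objective $Pm(Z,f)$. Their one-step regularized estimator (OSRE) subtracts from $\mathfrak F(\widehat f)$ the empirical score in an estimated direction $\widehat h$, whose target $h^*$ is found by inverting the Hessian. Their Theorem 1 gives an asymptotically linear expansion. It requires that $m$ be twice differentiable, that $\widehat f$ and $\widehat h$ both converge faster than $n^{-1/4}$, and that an empirical process be equicontinuous.

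Several of these requirements have been relaxed. Cross-fitting removes the equicontinuity condition and allows the two rates to be traded against each other (Chernozhukov et al. (2018); van der Laan et al. (2025)). Deng et al. (2025) avoid computing $h^*$ by differentiating a profile objective numerically, but assume a twice differentiable objective and $n^{-1/4}$ rates for the constrained refits. Higher-order corrections allow slower initial rates under further smoothness and approximation conditions (Robins et al. (2008); Chang and Kuchibhotla (2026); Chernozhukov and Shi (2026)). If only the initial error rates are known, the first-order remainder cannot be improved in general (Balakrishnan, Kennedy and Wasserman (2023)).

The methods closest to ours choose the correction to balance all plausible errors of $\widehat f$, instead of estimating $h^*$ accurately (Javanmard and Montanari (2014); Hirshberg and Wager (2021); Gu et al. (2026)). They are developed for conditional means, where the curvature of the loss is known. In quantile regression, the curvature is an unknown conditional density, and the sample objective has zero second derivative almost everywhere. Inference in that setting is studied by Belloni, Chernozhukov and Kato (2015, 2019), Giessing and Wang (2023), and Yan, Wang and Zhang (2023), under exact or approximate sparsity of the correction direction. To the best of our knowledge, the largest sparsity that permits root-$n$ inference under unknown heteroskedasticity has not been determined.

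In this study, we extend the general theorem of Wang et al. (2024) to nonsmooth objectives, and remove its rate condition on $\widehat h$. We build the correction direction in one sequential pass through a part of the sample, using only a noisy numerical substitute for the Hessian. In exchange, we need a bound on the width of the error of $\widehat f$, which follows from the usual $\ell_1$-error or entropy bounds. We also need the expected objective to be smooth and strongly concave at $f_0$.

Our main contribution is the resulting rate condition, together with a proof that it is sharp. Suppose that the score has mean-square Hölder exponent $\nu\le1$, that the expected curvature has smoothness $\alpha\ge\nu$, and that $\widehat f$ has error $r_n$ and width $\sqrt n\,r_n^2$. Then the bias of our estimator is of order
$$r_n^{1+\kappa},\qquad \kappa=\frac{\alpha}{\alpha+1-\nu}.$$
For smooth objectives, $\nu=1$, and the bias is negligible when $r_n=o(n^{-1/4})$. For the sparse quantile model described in the abstract, $\nu=1/2$, and we prove a matching lower bound. With Lipschitz densities, the threshold for $s\log p$ is $n^{2/5}$, compared with $n^{1/2}$ for least squares (Cai and Guo (2017)). The lower bound persists when the design distribution is known and $h^*$ has only $s+2$ nonzero coordinates.

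## 2. Method

### 2.1. General M-estimation setup

Let $Z_i=(X_i,Y_i)$, for $i=1,\ldots,n$, be independent observations from $P$. Write $\mathbb P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. The model may change with $n$. Our results hold along every sequence of models that satisfies the conditions, and hence hold uniformly. All maps are assumed measurable.

The function $f_0$ maximizes $Pm(Z,f)$ over a Hilbert space $\mathcal F$ with a known norm $\|\cdot\|$. The same symbol denotes the induced norms of linear and bilinear forms. We also use a second norm $\|\cdot\|_*\ge\|\cdot\|$, which may be infinite on part of $\mathcal F$. The parameter of interest is $\theta_0=\mathfrak F(f_0)\in\mathbb R$; a vector parameter is handled coordinatewise. The score $\nabla m(z,f)[h]$ is any generalized derivative that is linear in $h$, such as a supergradient.

The following conditions are imposed for fixed constants $M\ge1$ and $a\in(0,1]$, and for all $f$ with $\|f-f_0\|_*\le1/M$.

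**C.1** The functional has a derivative $\nabla\mathfrak F(f)$, with $\|\nabla\mathfrak F(f_0)\|\le M$ and $\|\nabla\mathfrak F(f)-\nabla\mathfrak F(f_0)\|\le M\|f-f_0\|_*^a$.

**C.2** There is a symmetric bilinear form $H$, with $\|H\|\le M$ and $H[u,u]\le-\|u\|^2/M$, such that, for all $h\in\mathcal F$,
$$\big|P\nabla m(Z,f)[h]-H[h,f-f_0]\big|\le M\|h\|\,\|f-f_0\|_*^{1+a},\qquad P\{\nabla m(Z,f)[h]\}^2\le M\|h\|^2 .$$
Let $h^*$ be the unique solution of $H[h^*,\cdot]=\nabla\mathfrak F(f_0)$. Then $P\{\nabla m(Z,f)[h^*]-\nabla m(Z,f_0)[h^*]\}^2\to0$ along any sequence with $\|f-f_0\|_*\to0$.

**C.3** There are a known bilinear form $W(z,f)$, a number $b_n\ge0$, and a known number $\sigma_n\ge1$ such that
$$\|PW(Z,f)-H\|\le M(b_n+\|f-f_0\|_*^a),\qquad P\{W(Z,f)[h,u]\}^2\le\sigma_n^2\|h\|^2\|u\|_*^2 .$$

**Remark 1.** Condition C.2 differentiates only the expected score. Together with C.1, it gives $\|h^*\|\le M^2$. The form $W$ is a substitute for the Hessian, with bias $b_n$ and noise level $\sigma_n$. For a smooth objective, one takes $W=\nabla^2m$, with $b_n=0$ and bounded $\sigma_n$. For an objective with a kink, we construct $W$ in Section 2.4, and $\sigma_n$ diverges.

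### 2.2. The balanced one-step estimator

Let $\Delta=\widehat f-f_0$. By C.1 and C.2,
$$\mathfrak F(\widehat f)-P\nabla m(Z,\widehat f)[h]-\theta_0=\nabla\mathfrak F(f_0)[\Delta]-H[h,\Delta]+O\{(1+\|h\|)\|\Delta\|_*^{1+a}\}.\tag{2.1}$$
It is thus enough for $h$ to solve the equation $H[h,\cdot]=\nabla\mathfrak F(f_0)$ in the directions that $\Delta$ can take.

We describe these directions by a finite dictionary $u_1,\ldots,u_J$ with $\|u_j\|_*\le1$. Put $\ell_j=\log(j+1)$, and define the *width* of $u\in\mathcal F$ as
$$\Omega(u)=\inf_{c\in\mathbb R^J}\Big\{\sum_{j}|c_j|\sqrt{\ell_j}+\sqrt n\,\Big\|u-\sum_jc_ju_j\Big\|\Big\}.\tag{2.2}$$
For example, the coordinate vectors in $\mathbb R^p$ give $\Omega(u)\le\sqrt{\log(p+1)}\,\|u\|_1$.

Divide the sample into folds $I_1,I_2,I_3$ whose sizes $n_1,n_2,n_3$ differ by at most one, and let $\mathbb P^{(k)}$ be the empirical measure on $I_k$. Fix a radius $R_n>0$.

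*Step 1.* From $I_1$, obtain $\widehat f$, the dictionary, and a starting direction $\widehat h$. The choice $\widehat h=0$ is allowed.

*Step 2.* Label the observations in $I_2$ as $Z_1,\ldots,Z_N$, where $N=n_2$. Set $\phi(x)=1+x+x^2/2$ and
$$S=\|\nabla\mathfrak F(\widehat f)\|+\sigma_n(\|\widehat h\|+R_n),\qquad\gamma_j=\frac1S\sqrt{\frac{\ell_j}N},\qquad k_j=1+\frac{\ell_j}{2N}.$$
Start from the weights $\omega_{0j}^{+}=\omega_{0j}^-=(j+1)^{-2}$. For $t=1,\ldots,N$, compute
$$
\begin{aligned}
v_t&=\sum_j\frac{\gamma_j}{k_j}(\omega^+_{t-1,j}-\omega^-_{t-1,j})u_j, & h_t&=\widehat h-R_n\frac{v_t}{\|v_t\|},\\
z_{tj}&=\nabla\mathfrak F(\widehat f)[u_j]-W(Z_t,\widehat f)[h_t,u_j],\qquad & \omega_{tj}^\pm&=\omega^\pm_{t-1,j}\frac{\phi(\pm\gamma_jz_{tj})}{k_j},
\end{aligned}\tag{2.3}
$$
with $h_t=\widehat h$ if $v_t=0$. Let $\bar h=N^{-1}\sum_th_t$.

*Step 3.* On $I_3$, compute
$$\widetilde\theta_3=\mathfrak F(\widehat f)-\mathbb P^{(3)}\nabla m(Z,\widehat f)[\bar h],\qquad\widehat\Sigma_3=\mathbb P^{(3)}\{\nabla m(Z,\widehat f)[\bar h]\}^2.$$

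Rotating the folds gives $\widetilde\theta_k$ and $\widehat\Sigma_k$ for $k=1,2,3$. The *balanced one-step estimator* is $\widetilde\theta=\sum_k(n_k/n)\widetilde\theta_k$, and its variance estimator is $\widehat\Sigma=\sum_k(n_k/n)\widehat\Sigma_k$.

**Remark 2.** The weights in (2.3) grow in the directions where the equation has been violated so far, and $h_t$ is moved to counter them. This feedback idea comes from approachability (Blackwell (1956)) and defensive forecasting (Vovk, Takemura and Shafer (2005)). The function $\phi$ is taken from Catoni (2012), and lets us work with second moments only. Because $h_t$ is fixed before $Z_t$ is used, it cannot overfit the noise in $W$.

### 2.3. General asymptotic properties

We assume the following for the initial estimators on each fold.

**C.4** $\|\widehat f-f_0\|_*=O_p(r_n)$ and $\Omega(\widehat f-f_0)=O_p(w_n)$, where $r_n\to0$.

**C.5** The sequence $R_n$ is bounded, $b_n+r_n^a=o(R_n)$, and $\|\widehat h-h^*\|\le R_n/(4M^2)$ with probability tending to one.

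Suppose that $b_n\to0$. Then C.5 holds for $\widehat h=0$ and any constant $R_n\ge4M^4$. It also holds for any consistent $\widehat h$ if $R_n\to0$ slowly enough. Define
$$\rho_n=r_n^{1+a}+\min\Big\{r_nR_n,\ \ b_nr_n+\frac{\sigma_nw_n}{\sqrt n}\Big\}.\tag{2.4}$$

**Theorem 1.** *Under Conditions C.1–C.5, $\widetilde\theta-\theta_0=O_p(n^{-1/2}+\rho_n)$. If, in addition, $\rho_n=o(n^{-1/2})$ and $R_n\to0$, then*
$$\sqrt n(\widetilde\theta-\theta_0)=-\mathbb G_n\{\nabla m(Z,f_0)[h^*]\}+o_p(1).\tag{2.5}$$

**Remark 3.** Expansion (2.5) is the conclusion of Theorem 1 of Wang et al. (2024). Consider a smooth objective, with $a=1$, $b_n=0$, and bounded $\sigma_n$. If both initial errors are $o_p(n^{-1/4})$, we may take $R_n=o(n^{-1/4})$. The first term of the minimum in (2.4) then gives a cross-fitted version of their result, with no restriction on the width. The second term involves no rate for $\widehat h$, and applies equally when $\nabla^2m$ does not exist.

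Confidence intervals are available even if $h^*$ cannot be estimated consistently. For that case, we use one more condition.

**C.6** For $\|f-f_0\|_*\le1/M$ and all $h$, we have $P\{\nabla m(Z,f)[h]\}^2\ge\|h\|^2/M$ and $P\{\nabla m(Z,f)[h]\}^4\le M\|h\|^4$. Moreover, $\sigma_n=o(\sqrt n)$, and $|\nabla\mathfrak F(\widehat f)[u_1]|\ge1/M$ with probability tending to one.

**Theorem 2.** *Suppose that Conditions C.1–C.5 hold and $\rho_n=o(n^{-1/2})$.*

*(a) Let $R_n\to0$. Suppose that $\nabla m(Z,f_0)[h^*]$ satisfies the Lindeberg condition and has variance tending to $\Sigma>0$. Then $\sqrt n(\widetilde\theta-\theta_0)\to N(0,\Sigma)$ in distribution, and $\widehat\Sigma\to\Sigma$ in probability.*

*(b) Under Condition C.6, $(n_3/\widehat\Sigma_3)^{1/2}(\widetilde\theta_3-\theta_0)\to N(0,1)$ in distribution, and $\widehat\Sigma_3=O_p(1)$. Here, $\widehat h$ need not be consistent.*

Theorems 1 and 2 are proved in Sections S1 and S2 of the Supplementary Material.

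### 2.4. Objectives with kinks

Now suppose that the objective depends on $f$ through $f(X)$, so that $\nabla m(Z,f)[h]=\psi(Z,f(X))h(X)$. Let $\mathcal H(\alpha,M)$ be the set of functions whose derivatives of orders $0,\ldots,\lceil\alpha\rceil-1$ are bounded by $M$, the last being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. Put $G(x,t)=E\{\psi(Z,f_0(x)+t)\mid X=x\}$.

**D.1** $\|h\|^2/M\le Ph^2\le M\|h\|^2$ and $P(hu)^2\le M\|h\|^2\|u\|_*^2$ for all $h,u\in\mathcal F$.

**D.2** $P\{\psi(Z,f_0(X))h(X)\}=0$ for all $h\in\mathcal F$. For every $x$, the derivative $g(x,t)=\partial G(x,t)/\partial t$ belongs to $\mathcal H(\alpha,M)$ as a function of $t\in\mathbb R$, and $g(x,0)\le-1/M$.

**D.3** $E\{\psi(Z,f_0(X))^2\mid X\}\le M$, and $E[\{\psi(Z,t)-\psi(Z,t')\}^2\mid X]\le M|t-t'|^{2\nu}$ whenever $|t-t'|\le1$.

These conditions allow the regression model to be misspecified, and require no smoothness in $x$. Least squares has $\nu=1$, and quantile regression has $\nu=1/2$.

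Let $K=\lceil\alpha\rceil$, and let $d_0,\ldots,d_K$ solve the Vandermonde system $\sum_id_i\,i^l=1\{l=1\}$, for $l=0,\ldots,K$. For a bandwidth $\eta>0$, define
$$W(Z,f)[h,u]=\frac{h(X)u(X)}\eta\sum_{i=0}^Kd_i\,\psi(Z,f(X)+i\eta).\tag{2.6}$$
Such numerical Hessians are classical in fixed dimensions (Powell (1991); Hong, Mahajan and Nekipelov (2015)).

**Theorem 3.** *Suppose that Conditions D.1–D.3 hold with $0<\nu\le1$ and $\alpha\ge\nu$, that C.1 holds with $a=\min(\alpha,1)$, and that $\eta\to0$. Then, after enlarging $M$, Conditions C.2 and C.3 hold with $b_n=\eta^\alpha$ and $\sigma_n=C\eta^{\nu-1}$, for any sufficiently large constant $C$.*

*Suppose also that C.4 holds with $w_n=\sqrt n\,r_n^2$, and let $\kappa=\alpha/(\alpha+1-\nu)$. Then the bandwidth $\eta=r_n^{1/(\alpha+1-\nu)}$ gives $\rho_n=O(r_n^{1+\kappa})$. If*
$$r_n=o\big(n^{-1/(2+2\kappa)}\big),\tag{2.7}$$
*then $\rho_n=o(n^{-1/2})$, both for this bandwidth and for $\eta=n^{-1/(4\alpha+2-2\nu)}$.*

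The second bandwidth does not depend on $r_n$. The proof is given in Section S3.

## 3. Examples

### 3.1. Example 1: high-dimensional quantile regression

Fix $\tau\in(0,1)$, and suppose that
$$Y=X^T\beta_0+\varepsilon,\qquad P(\varepsilon\le0\mid X)=\tau,\qquad X\in\mathbb R^p,$$
where $\beta_0$ has at most $s\ge1$ nonzero coordinates. We identify $\mathcal F$ with $\mathbb R^p$, and take both norms to be Euclidean.

**Q.1** $\max_j|X_j|\le M$, the eigenvalues of $P(XX^T)$ lie in $[1/M,M]$, and $P(X^Tu)^4\le M\|u\|^4$ for all $u$.

**Q.2** For every $x$, the density of $\varepsilon$ given $X=x$ belongs to $\mathcal H(\alpha,M)$ and is at least $1/M$ at zero.

The dependence of this density on $x$ is otherwise arbitrary, and no model is imposed on the other quantiles. Let $L_\tau(e)=e(\tau-1\{e\le0\})$. The objective is $-L_\tau(Y-X^T\beta)$, and $\psi(Z,t)=\tau-1\{Y\le t\}$. As the initial estimator, we use $\ell_1$-penalized quantile regression (Belloni and Chernozhukov (2011)):
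$$\widehat\beta\in\arg\min_\beta\big\{\mathbb P^{(1)}L_\tau(Y-X^T\beta)+\lambda\|\beta\|_1\big\},\qquad\lambda=8M\sqrt{\frac{\log p}n}.$$
The dictionary consists of a unit vector $u_1$ in the direction of $\nabla\mathfrak F(\widehat\beta)$, chosen arbitrarily if this gradient is zero, followed by the $p$ coordinate vectors. Step 2 then takes $O(np)$ operations. Put $r_n=(s\log p/n)^{1/2}$.

**Theorem 4.** *Suppose that Q.1 and Q.2 hold with $\alpha\ge1/2$, that C.1 holds with $a=\min(\alpha,1)$, and that $p\to\infty$ and $s\log p=o(n)$. Take $\widehat h=0$, and let $R_n$ be a sufficiently large constant.*

*(a) With $\eta=r_n^{2/(2\alpha+1)}$,*
$$\widetilde\theta-\theta_0=O_p\Big\{n^{-1/2}+\Big(\frac{s\log p}n\Big)^{(4\alpha+1)/(4\alpha+2)}\Big\}.$$

*(b) Use either this bandwidth or $\eta=n^{-1/(4\alpha+1)}$, and suppose that*
$$s\log p=o\big(n^{2\alpha/(4\alpha+1)}\big).\tag{3.1}$$
*If $\|\nabla\mathfrak F(\beta_0)\|$ is bounded away from zero, then the conclusion of Theorem 2(b) holds. If a consistent $\widehat h$ is used instead of zero, and $R_n\to0$ slowly enough, then (2.5) holds.*

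The theorem covers a single coefficient and any linear contrast with a unit loading vector. It also covers $\|\beta_0\|^2$ when $\|\beta_0\|$ is bounded above and away from zero. The vector $h^*$ may be dense. The proof is given in Section S4.

### 3.2. Example 2: high-dimensional additive model

Let $\mathcal F$ consist of the functions $f(x)=\mu+\sum_{j=1}^pf_j(x_j)$ on $[0,1]^p$ with $\int f_j=0$. Put $\|f\|^2=\mu^2+\sum_j\int f_j^2$, and let $\|\cdot\|_*$ be the supremum norm. As in Wang et al. (2024), the functional of interest is $\mathfrak F(f)=\int f_1^2$.

Let $\mathcal K$ be the set of $f\in\mathcal F$ with $|\mu|\le M$ and at most $s$ nonzero components, each in $\mathcal H(\zeta,M)$. Here, $s$ and $\zeta>1/2$ are fixed.

**Theorem 5.** *Suppose that Conditions D.1–D.3 hold with $0<\nu\le1$ and $\alpha\ge\nu$. Suppose that $f_0,\widehat f\in\mathcal K$ and $\|\widehat f-f_0\|_*=O_p(r_n)$, where $r_n$ satisfies (2.7) and*
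$$r_n\ge n^{-\zeta/(2\zeta+1)}+\sqrt{\frac{\log p}n}.$$
*Then there is a dictionary, depending only on $\mathcal K$ and $n$, for which the following hold with either bandwidth in Theorem 3. If $\widehat h=0$ and $R_n$ is a sufficiently large constant, then $\widetilde\theta-\theta_0=O_p(n^{-1/2})$. If $\widehat h$ is consistent and $R_n\to0$ slowly enough, then (2.5) holds.*

For instance, suppose that the initial estimator attains $r_n=(\log n/n)^{\zeta/(2\zeta+1)}+(\log p/n)^{1/2}$. Then it suffices that $\zeta>1/(2\kappa)$ and $\log p=o(n^{\kappa/(1+\kappa)})$. The result applies to both mean and quantile regression, and does not use the sparse projection structure assumed by Wang et al. (2024). The dictionary is built from nets of $\mathcal K$, so the procedure in this example is not computationally efficient. The proof is given in Section S4.

## 4. Optimality of the Rate Condition

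Condition (3.1) is stronger than $s\log p=o(\sqrt n)$. We now show that no method can avoid this loss. Let $\mathcal P_n$ be the set of distributions in Example 1 that satisfy Q.1 and Q.2, and let $\theta_0$ be the first coordinate of $\beta_0$.

**Theorem 6.** *Let $\alpha\ge1/2$, and let $M$ be sufficiently large in terms of $\alpha$ and $\tau$. Suppose that $p\to\infty$, $2\le s\le p^{1/3}$, and $s\log p=o(n)$.*

*(a) There is a constant $c>0$ such that*
$$\liminf_n\ \inf_{\widehat\theta}\ \sup_{P\in\mathcal P_n}P\Big[|\widehat\theta-\theta_0|\ge c\Big\{n^{-1/2}+\Big(\frac{s\log p}n\Big)^{(4\alpha+1)/(4\alpha+2)}\Big\}\Big]\ge\frac14,$$
*where the infimum is over all estimators.*

*(b) If (3.1) fails, then no estimator satisfies (2.5) along every sequence of distributions in $\mathcal P_n$.*

*Both statements hold already on a subclass in which the distribution of $X$ is fixed and $h^*$ has at most $s+2$ nonzero coordinates.*

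Theorems 4(a) and 6(a) determine the minimax rate up to a constant factor.

The proof, given in Section S5, hides two perturbations along the same sparse index. The first moves the conditional quantile by an amount of order $r_n$. The second changes the error density by $\eta^\alpha$ on an interval of length of order $\eta$, and is equally hard to detect when $\eta^{2\alpha+1}\asymp r_n^2$. Together, they imitate a change of order $r_n\eta^\alpha$ in the first coefficient. In this construction, $X_1$ is a random sign independent of the other covariates, so the bound applies even to a randomized treatment.

## 5. Conclusion

We have shown that the one-step expansion does not require a second derivative of the objective or a particular convergence rate for the correction direction. It is enough that the expected objective be smooth and strongly concave at its maximizer, and that the initial error be sufficiently small in norm and in width. A kink changes the required rate from $o(n^{-1/4})$ to (2.7), and this change is unavoidable in sparse quantile regression.

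Some limitations remain. The tuning parameters use the smoothness $\alpha$ and upper bounds on the constants in the conditions. Choosing $R_n\to0$ requires some bound on the error of $\widehat h$, however slow. Without a consistent $\widehat h$, the interval in Theorem 2(b) has root-$n$ length, but we do not claim that its variance is optimal. Finally, we have proved sharpness only for the linear quantile model with $\alpha\ge1/2$.

## Supplementary Material

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change between lines.

### S1. The balancing lemma

Condition on $I_1$, and write $\bar H=PW(Z,\widehat f)$. Let $\mathcal E$ be the event on which
$$\|\Delta\|_*\le\frac1M,\qquad\|\bar H-H\|\le\frac1{2M},\qquad\|\nabla\mathfrak F(\widehat f)-\bar H[\widehat h,\cdot]\|\le\frac{R_n}{2M}.$$
Define the linear form $\bar\mu=\nabla\mathfrak F(\widehat f)-\bar H[\bar h,\cdot]$.

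**Lemma 1.** *Suppose that C.1–C.3 hold, and let $\epsilon\in(0,1)$. On $\mathcal E$, with conditional probability at least $1-\epsilon$,*
$$|\bar\mu[u_j]|\le\{5+3\log(4/\epsilon)\}\,S\sqrt{\frac{\ell_j}N}\qquad\text{for all }j.$$

*Proof.* Let $E_t$ denote expectation given $I_1$ and $Z_1,\ldots,Z_{t-1}$. Put $\mu_t=\nabla\mathfrak F(\widehat f)-\bar H[h_t,\cdot]$, so that $\bar\mu=N^{-1}\sum_t\mu_t$.

The direction $h_t$ is determined by the past, and $\|h_t\|\le\|\widehat h\|+R_n$. Therefore, $E_tz_{tj}=\mu_t[u_j]$, and C.3 gives $E_tz_{tj}^2\le S^2$. Because $\gamma_j^2S^2=\ell_j/N$,
$$E_t\phi(\pm\gamma_jz_{tj})\le k_j\pm\gamma_j\mu_t[u_j].\tag{S.1}$$

The function $\phi$ is positive, and so are all the weights. Let $\Phi_t=\sum_j(\omega_{tj}^++\omega_{tj}^-)$. By (S.1) and the definition of $v_t$,
$$E_t\Phi_t\le\Phi_{t-1}+\mu_t[v_t].$$
On $\mathcal E$, we have $\bar H[v,v]\le-\|v\|^2/(2M)$ for all $v$. Hence, if $v_t\ne0$,
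$$\mu_t[v_t]=\nabla\mathfrak F(\widehat f)[v_t]-\bar H[\widehat h,v_t]+R_n\frac{\bar H[v_t,v_t]}{\|v_t\|}\le\frac{R_n\|v_t\|}{2M}-\frac{R_n\|v_t\|}{2M}=0.$$
It follows that $E\Phi_N\le\Phi_0\le2$.

Next, define
$$\xi_j^\pm=(j+1)^{-2}\prod_{t=1}^N\phi(\mp\gamma_jz_{tj})\exp\Big(\pm\gamma_j\mu_t[u_j]-\frac{\ell_j}{2N}\Big).$$
By (S.1) and the inequality $1+x\le e^x$, each factor in the product has conditional mean at most one. Thus, $\Phi'=\sum_j(\xi_j^++\xi_j^-)$ also has mean at most two. By Markov's inequality, $\Phi_N$ and $\Phi'$ are both at most $4/\epsilon$ with probability at least $1-\epsilon$.

We have $\phi(x)\phi(-x)=1+x^4/4\ge1$ and $k_j^{-N}\ge e^{-\ell_j/2}$. Therefore, for both signs,
$$\Phi_N\Phi'\ge\omega_{Nj}^\pm\,\xi_j^\pm\ge\exp\big(\pm N\gamma_j\bar\mu[u_j]-5\ell_j\big).$$
Taking logarithms gives $N\gamma_j|\bar\mu[u_j]|\le5\ell_j+2\log(4/\epsilon)$. The result follows because $N\gamma_j=\sqrt{N\ell_j}/S$ and $\ell_j\ge\log2>2/3$. ∎

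### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By C.3–C.5, $\|\bar H-H\|=O_p(b_n+r_n^a)=o_p(R_n)$ and $\|\widehat h\|=O_p(1)$. Because $\nabla\mathfrak F(f_0)=H[h^*,\cdot]$,
$$\|\nabla\mathfrak F(\widehat f)-\bar H[\widehat h,\cdot]\|\le\|\nabla\mathfrak F(\widehat f)-\nabla\mathfrak F(f_0)\|+M\|\widehat h-h^*\|+\|\bar H-H\|\,\|\widehat h\|\le\frac{R_n}{4M}+o_p(R_n).$$
Thus, $P(\mathcal E)\to1$. By construction, $\|\bar h-\widehat h\|\le R_n$. Hence,
$$\|\bar h-h^*\|=O_p(R_n),\qquad\|\bar h\|+\|\bar\mu\|=O_p(1),\qquad S=O_p(\sigma_n).\tag{S.2}$$

We bound the linear term $B=\nabla\mathfrak F(f_0)[\Delta]-H[\bar h,\Delta]$ in (2.1) in two ways. First,
$$B=H[h^*-\bar h,\Delta]=O_p(r_nR_n).$$
Second, C.1 and C.3 give $B=\bar\mu[\Delta]+O_p(b_nr_n+r_n^{1+a})$. For every $c\in\mathbb R^J$,
$$|\bar\mu[\Delta]|\le\sum_j|c_j|\,|\bar\mu[u_j]|+\|\bar\mu\|\,\Big\|\Delta-\sum_jc_ju_j\Big\|.$$
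Apply Lemma 1 and (S.2), use $\sigma_n\ge1$, and take the infimum over $c$. This gives
$$|\bar\mu[\Delta]|\le O_p(\sigma_nn^{-1/2})\,\Omega(\Delta)=O_p(\sigma_nw_nn^{-1/2}).$$
Combining the two bounds with (2.1), we obtain
$$\widetilde\theta_3-\theta_0=-(\mathbb P^{(3)}-P)\widehat\varphi+O_p(\rho_n),\qquad\widehat\varphi=\nabla m(Z,\widehat f)[\bar h].\tag{S.3}$$

The function $\widehat\varphi$ is independent of $I_3$, and $P\widehat\varphi^2\le M\|\bar h\|^2=O_p(1)$ on $\mathcal E$. By the conditional Chebyshev inequality, the first term in (S.3) is $O_p(n^{-1/2})$. Averaging over the rotations proves the first assertion.

Now let $R_n\to0$, and put $\varphi=\nabla m(Z,f_0)[h^*]$. By C.2 and (S.2),
$$P(\widehat\varphi-\varphi)^2\le2M\|\bar h-h^*\|^2+2P\{\nabla m(Z,\widehat f)[h^*]-\varphi\}^2=o_p(1).\tag{S.4}$$
Hence, $(\mathbb P^{(3)}-P)(\widehat\varphi-\varphi)=o_p(n^{-1/2})$. Substituting this into (S.3) and averaging with weights $n_k/n$ gives (2.5). ∎

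*Proof of Theorem 2.* (a) Condition C.2 at $f=f_0$ gives $P\varphi=0$, so normality follows from (2.5) and the Lindeberg theorem.

For the variance, truncate $|\varphi|$ at $\epsilon\sqrt n$. The empirical mean of the truncated square has variance at most $\epsilon^2P\varphi^2$, and the remaining part has expectation tending to zero. Because $\epsilon$ is arbitrary, $\mathbb P_n\varphi^2\to\Sigma$ in probability. By (S.4) and Markov's inequality, the empirical mean of $(\widehat\varphi-\varphi)^2$ is $o_p(1)$ on each fold. The Cauchy–Schwarz inequality now gives $\widehat\Sigma\to\Sigma$.

(b) By Lemma 1, $\bar\mu[u_1]=O_p(\sigma_n/\sqrt n)=o_p(1)$. Condition C.6 then gives $|\bar H[\bar h,u_1]|\ge1/M-o_p(1)$. Hence, $c\le\|\bar h\|\le C$ with probability tending to one. On that event and $\mathcal E$, we have $P\widehat\varphi^2\ge c$ and $P\widehat\varphi^4\le C$. In addition, $P\widehat\varphi=O_p(r_n)$ by C.2.

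Condition on $I_1$ and $I_2$. Lyapunov's theorem shows that $\sqrt{n_3}(\mathbb P^{(3)}-P)\widehat\varphi$, divided by its standard deviation, is asymptotically standard normal. Chebyshev's inequality shows that $\widehat\Sigma_3/\mathrm{Var}_P(\widehat\varphi)\to1$ in probability. The result follows from (S.3). ∎

### S3. Proof of Theorem 3

In this section, let $\Delta=f-f_0$ with $\|\Delta\|_*\le1$. For $0\le b\le1$, Hölder's inequality and D.1 give
$$P\{u^2|\Delta|^{2b}\}\le(Pu^2)^{1-b}\{P(u\Delta)^2\}^b\le M\|u\|^2\|\Delta\|_*^{2b}.\tag{S.5}$$

*Condition C.2.* Define $H[h,u]=P\{g(X,0)h(X)u(X)\}$. By D.1 and D.2, this form is bounded and uniformly negative definite. Condition D.2 also gives $|g(x,t)-g(x,t')|\le M|t-t'|^a$ and
$$P\nabla m(Z,f)[h]=P\big[h(X)\{G(X,\Delta(X))-G(X,0)\}\big].$$
Therefore, by the Cauchy–Schwarz inequality and (S.5),
$$|P\nabla m(Z,f)[h]-H[h,\Delta]|\le MP\{|h||\Delta|^{1+a}\}\le C\|h\|\,\|\Delta\|_*^{1+a}.$$

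Dividing an interval into pieces of length at most one and applying Minkowski's inequality, we obtain from D.3 that
$$E[\{\psi(Z,f(X))-\psi(Z,f_0(X))\}^2\mid X]\le C\{|\Delta(X)|^{2\nu}+\Delta(X)^2\}.$$
By (S.5), it follows that
$$P\{\nabla m(Z,f)[h]-\nabla m(Z,f_0)[h]\}^2\le C\|h\|^2\|\Delta\|_*^{2\nu}.$$
Together with the first part of D.3, this verifies the rest of C.2.

*Condition C.3.* Expand $G(x,\cdot)$ to order $K$ around $t$. The remainder at $t+i\eta$ is $O(\eta^{\alpha+1})$, uniformly in $x$ and $t$. The definition of the $d_i$ then gives
$$\Big|\frac1\eta\sum_id_iG(x,t+i\eta)-g(x,t)\Big|\le C\eta^\alpha.$$
Taking $t=\Delta(X)$ and using (S.5), we obtain
$$|PW(Z,f)[h,u]-H[h,u]|\le CP\{|hu|(\eta^\alpha+|\Delta|^a)\}\le C(\eta^\alpha+\|\Delta\|_*^a)\|h\|\,\|u\|.$$
Because $\sum_id_i=0$, the sum in (2.6) is a fixed linear combination of increments of $\psi$ over intervals of length at most $K\eta$. Conditions D.3 and D.1 thus give
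$$P\{W(Z,f)[h,u]\}^2\le C\eta^{2\nu-2}\|h\|^2\|u\|_*^2.$$

*The rate.* With $w_n=\sqrt n\,r_n^2$, we have
$$\rho_n\le C(r_n^{1+a}+\eta^\alpha r_n+\eta^{\nu-1}r_n^2).\tag{S.6}$$
For $\eta=r_n^{1/(\alpha+1-\nu)}$, the last two terms equal $r_n^{1+\kappa}$. The first is no larger, because $\alpha\ge\nu$ and $\nu\le1$ imply $\kappa\le a$.

Finally, let $\bar r_n=n^{-1/(2+2\kappa)}$. The second bandwidth equals $\bar r_n^{1/(\alpha+1-\nu)}$. If $r_n=o(\bar r_n)$, each term in (S.6) is then $o(\bar r_n^{1+\kappa})=o(n^{-1/2})$. ∎

### S4. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Condition D.1 follows from Q.1 and the Cauchy–Schwarz inequality. Here, $-g(x,\cdot)$ is the conditional density of $\varepsilon$, so Q.2 gives D.2, and gives D.3 with $\nu=1/2$.

We next verify C.4. The rates are those of Belloni and Chernozhukov (2011); we include the standard argument because our conditions differ from theirs. Put $D(u)=L_\tau(\varepsilon-X^Tu)-L_\tau(\varepsilon)$. We have
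$$E\{L_\tau(\varepsilon-t)-L_\tau(\varepsilon)\mid X\}=\int_0^t\{P(\varepsilon\le e\mid X)-\tau\}\,de.$$
This is always nonnegative. By Q.2, it is at least $t^2/(4M)$ for $|t|\le c_0$, where $c_0>0$ is a constant. By Q.1, for $\|u\|$ below a constant,
$$PD(u)\ge\frac1{4M}\Big\{P(X^Tu)^2-\frac{P(X^Tu)^4}{c_0^2}\Big\}\ge c\|u\|^2.\tag{S.7}$$

By Hoeffding's inequality, $\|\mathbb P^{(1)}X(\tau-1\{\varepsilon\le0\})\|_\infty\le\lambda/2$ with probability at least $1-2/p$. Work on this event, and let $\Delta=\widehat\beta-\beta_0$. Convexity and the definition of $\widehat\beta$ give
$$-\frac\lambda2\|\Delta\|_1\le\mathbb P^{(1)}D(\Delta)\le\lambda(\|\beta_0\|_1-\|\beta_0+\Delta\|_1).$$
Hence, the $\ell_1$-norm of $\Delta$ off the support of $\beta_0$ is at most three times that on the support, and $\|\Delta\|_1\le4\sqrt s\|\Delta\|$.

Fix a large constant $A$, and let $t=Ar_n$. Let $U$ be the supremum of $|(\mathbb P^{(1)}-P)D(u)|$ over $\|u\|_1\le4\sqrt s\,t$. The loss is 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) therefore give, with independent random signs $e_i$,
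$$EU\le C\sqrt s\,t\;E\Big\|n_1^{-1}\sum_{i\in I_1}e_iX_i\Big\|_\infty\le Ctr_n.$$

Suppose that $\|\Delta\|>t$, and put $u=t\Delta/\|\Delta\|$. By convexity, the penalized objective at $\beta_0+u$ is no larger than at $\beta_0$. Thus, $\mathbb P^{(1)}D(u)\le\lambda\sqrt s\,t=8Mtr_n$. With (S.7), this implies $U\ge(cA-8M)tr_n$, an event of probability at most $C/(cA-8M)$. It follows that
$$\|\Delta\|=O_p(r_n),\qquad\Omega(\Delta)\le\sqrt{\log(p+2)}\,\|\Delta\|_1=O_p(\sqrt n\,r_n^2).$$

Theorem 3 now applies with $\kappa=2\alpha/(2\alpha+1)$, and (2.7) is equivalent to (3.1). Part (a) and expansion (2.5) follow from Theorem 1.

It remains to check C.6. The moment bounds follow from Q.1, because $\min(\tau,1-\tau)\le|\psi|\le1$. Both bandwidths are at least $n^{-1/2}$ for large $n$, so $\sigma_n=O(n^{1/4})$. Finally, $\nabla\mathfrak F(\widehat\beta)[u_1]=\|\nabla\mathfrak F(\beta_0)\|+o_p(1)$. Thus, Theorem 2(b) applies. ∎

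*Proof of Theorem 5.* Condition C.1 holds because $\nabla\mathfrak F(f)[u]=2\int f_1u_1$. By Theorems 1 and 3, it suffices to construct a dictionary for which $w_n=\sqrt n\,r_n^2$.

For $\epsilon\le1$, the class $\mathcal H(\zeta,M)$ on $[0,1]$ has an $\epsilon$-net in the supremum norm with log-cardinality at most $C\epsilon^{-1/\zeta}$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Hence, $\mathcal K$ has a $2^{-l}$-net $\mathcal N_l\subset\mathcal K$ with log-cardinality at most $C(\log p+2^{l/\zeta})$.

Let $L=\lceil2\log_2n\rceil$. For $l=0,\ldots,L$ in turn, list all nonzero differences of elements of $\mathcal N_0\cup\cdots\cup\mathcal N_l$, normalized in the supremum norm. An element listed at stage $l$ has $\ell_j\le C(\log p+2^{l/\zeta})$.

Let $f,f'\in\mathcal K$ satisfy $\|f-f'\|_*\le\epsilon=2^{-k}$, where $0\le k\le L$. Let $f^{(l)}$ and $f'^{(l)}$ be their nearest points in $\mathcal N_l$. Up to an error of norm at most $2n^{-2}$, the difference $f-f'$ equals
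$$(f^{(k)}-f'^{(k)})+\sum_{l=k+1}^L\big\{(f^{(l)}-f^{(l-1)})-(f'^{(l)}-f'^{(l-1)})\big\}.$$
Each difference at level $l$ has supremum norm at most $3\cdot2^{-l}$. Because $\zeta>1/2$,
$$\Omega(f-f')\le C\big\{\epsilon\sqrt{\log p}+\epsilon^{1-1/(2\zeta)}+n^{-3/2}\big\}.$$
When $\epsilon$ is of order $r_n$, the lower bound on $r_n$ makes the right-hand side $O(\sqrt n\,r_n^2)$. ∎

### S5. Proof of Theorem 6

Let $X_2=1$, and let $X_1,X_3,\ldots,X_p$ be independent uniform signs. This design satisfies Q.1 for $M\ge3$. Let $F$ and $\pi$ be the distribution function and density of the unit-variance normal law whose $\tau$-quantile is zero.

Fix an odd, infinitely differentiable function $\chi$ supported on $[-1,1]$, such that $\chi\ge0$ on $[0,1]$ and $\chi(t)=t$ for $|t|\le1/2$. For a small constant $c_1$ chosen below, put
$$\delta^2=\frac{c_1s\log p}n,\qquad\eta=8\delta^{2/(2\alpha+1)}.$$
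Both quantities tend to zero, and $\delta=o(\eta^\alpha)$. Because $\alpha\ge1/2$, we have $\eta\ge8\delta$ for large $n$.

*Step 1: the alternatives.* For $A\subset\{3,\ldots,p\}$ of size $s$, let $V=V_A=s^{-1/2}\sum_{j\in A}X_j$. Under $P_A$, let $Y=\delta V+\varepsilon$, where
$$P_A(\varepsilon\le e\mid X)=F(e)+\eta^{\alpha+1}X_1\,\mathrm{sign}(V)\,\chi(e/\eta).$$
The conditional density of $\varepsilon$ is
$$q(e\mid X_1,V)=\pi(e)+\eta^\alpha X_1\,\mathrm{sign}(V)\,\chi'(e/\eta).$$
For large $n$, it lies between $\pi(e)/2$ and one. It belongs to $\mathcal H(\alpha,M)$ for large $M$, because the functions $\eta^\alpha\chi'(\cdot/\eta)$ have bounded Hölder norms for $\eta\le1$. Since $\chi(0)=0$, its $\tau$-quantile is zero. Thus, $P_A\in\mathcal P_n$ and $\theta_0(P_A)=0$.

*Step 2: the null distribution.* Let $E_V$ denote expectation over $V$, whose law does not depend on $A$. Under $P_0$, let $Y$ given $X$ have density
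$$\bar q(y\mid X_1)=E_V\,q(y-\delta V\mid X_1,V).$$
Let $t_+$ and $t_-$ be its $\tau$-quantiles for $X_1=1$ and $X_1=-1$. The conditional quantile is linear in $(X_1,X_2)$, with first coefficient $(t_+-t_-)/2$.

The density $\bar q$ belongs to $\mathcal H(\alpha,M)$, being an average of translates of such functions. It converges uniformly to $\pi$, and $t_\pm\to0$. Hence, $P_0\in\mathcal P_n$.

Because $EV=0$ and $EV^2=1$, we have $EF(-\delta V)=\tau+O(\delta^2)$. Therefore,
$$P_0(Y\le0\mid X_1)=\tau+O(\delta^2)-X_1\eta^{\alpha+1}E\chi(\delta|V|/\eta).$$
Since $EV^4\le3$, Hölder's inequality gives $E|V|\ge3^{-1/2}$. Using $\eta\ge8\delta$, we obtain
$$\eta E\chi(\delta|V|/\eta)\ge\delta E\big[|V|1\{|V|\le4\}\big]\ge\delta\big(3^{-1/2}-1/4\big)>0.3\,\delta.$$
As $\bar q\le1$ and $\delta^2=o(\eta^\alpha\delta)$, it follows that $t_+\ge\eta^\alpha\delta/4$ and $t_-\le-\eta^\alpha\delta/4$ for large $n$. Consequently,
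$$\theta_0(P_0)\ge\frac{\eta^\alpha\delta}4\ge c\Big(\frac{s\log p}n\Big)^{(4\alpha+1)/(4\alpha+2)}.\tag{S.8}$$

*Step 3: one observation.* Let
$$\Lambda_A=\frac{dP_A}{dP_0}=\frac{q(Y-\delta V_A\mid X_1,V_A)}{\bar q(Y\mid X_1)}.$$
Jensen's inequality gives $E_V\pi(y-\delta V)\ge e^{-\delta^2/2}\pi(y)$, so $\bar q\ge\pi/4$. A variance is at most the second moment about any fixed point, which we take to be $\pi(y)$. Hence,
$$P_0(\Lambda_A-1)^2\le8E_V\int\frac{\{\pi(y-\delta V)-\pi(y)\}^2+\eta^{2\alpha}\chi'\{(y-\delta V)/\eta\}^2}{\pi(y)}\,dy.$$

The first part of the integral equals $e^{\delta^2V^2}-1$. The second part is at most $C\eta^{2\alpha+1}e^{\delta^2V^2}$, because $1/\pi(y)\le Ce^{\delta^2V^2}$ when $|y-\delta V|\le\eta\le1$. A normalized sum of independent signs satisfies $Ee^{\delta^2V^2}\le(1-2\delta^2)^{-1/2}$. Since $\eta^{2\alpha+1}=8^{2\alpha+1}\delta^2$, we conclude that, for large $n$,
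$$P_0(\Lambda_A-1)^2\le C_1\delta^2,\tag{S.9}$$
where $C_1$ does not depend on $c_1$.

*Step 4: the mixture.* Under $P_0$, the signs $X_3,\ldots,X_p$ are independent of $(X_1,Y)$. Given $(X_1,Y)$, the variable $\Lambda_A-1$ is a centered symmetric function of the signs indexed by $A$, and this function is the same for every $A$. Hence,
$$\Lambda_A-1=\sum_{\emptyset\ne T\subset A}a_{|T|}(X_1,Y)\prod_{j\in T}X_j,$$
with coefficients $a_l$ that do not depend on $A$.

Let $k=|A\cap A'|$. For $l\ge1$, we have $\binom kl\le(k/s)\binom sl$. Orthogonality of the products and (S.9) give
$$P_0\{(\Lambda_A-1)(\Lambda_{A'}-1)\}=\sum_{l\ge1}\binom klP_0a_l^2\le\frac ksP_0(\Lambda_A-1)^2\le\frac{C_1\delta^2k}s.$$

Take $s$ disjoint blocks of size $b=\lfloor(p-2)/s\rfloor$ in $\{3,\ldots,p\}$. Form $A$ by drawing one index uniformly and independently from each block, and let $Q=E_AP_A^{\otimes n}$. For two independent draws, $k$ is binomial with parameters $s$ and $1/b$. Thus,
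$$P_0^{\otimes n}\Big(\frac{dQ}{dP_0^{\otimes n}}\Big)^2\le E\exp\Big(\frac{C_1n\delta^2k}s\Big)\le\exp\Big(\frac sb\,p^{C_1c_1}\Big).$$
Choose $c_1=1/(6C_1)$. For large $p$, we have $s/b\le2s^2/p\le2p^{-1/3}$, so the right-hand side tends to one. Therefore, the total variation distance between $Q$ and $P_0^{\otimes n}$ tends to zero.

*Step 5: part (a).* Any estimator defines a test between $Q$ and $P_0^{\otimes n}$ by comparison with $\theta_0(P_0)/2$. The two error probabilities sum to at least $1-o(1)$. With (S.8), this gives the second term of the lower bound, with probability at least $1/2-o(1)$.

For the first term, let $\varepsilon$ have density $\pi$ independently of $X$, and compare $\beta_0=0$ with $\beta_0=(n^{-1/2},0,\ldots,0)^T$. The Kullback–Leibler divergence between the two samples is $1/2$. By Pinsker's inequality, any estimator has error at least $n^{-1/2}/2$ with probability at least $1/4$ under one of them. Using whichever term is larger proves (a).

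*Step 6: part (b).* If (3.1) fails, then (S.8) gives $\sqrt n\,\theta_0(P_0)\ge c$ along a subsequence. On $\mathcal P_n$, the norm $\|h^*\|$ is bounded above and away from zero. The influence function in (2.5) therefore has a bounded fourth moment and a variance bounded away from zero.

Suppose that $\widehat\theta$ satisfies (2.5) along every sequence in $\mathcal P_n$. By Lyapunov's theorem, $P_A^{\otimes n}(\widehat\theta\le0)\to1/2$ uniformly in $A$, so $Q(\widehat\theta\le0)\to1/2$. Along the subsequence, the same theorem gives $\limsup P_0^{\otimes n}(\widehat\theta\le0)<1/2$. This contradicts Step 4.

Finally, under every distribution used above, the conditional error density at zero depends only on $X_1$ and on at most $s$ further signs, indexed by a set $A$. The Hessian is therefore block diagonal with respect to $\{1,2\}\cup A$ and its complement. Hence, $h^*$ has at most $s+2$ nonzero coordinates. ∎

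## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics* **39**, 82–130.

Belloni, A., Chernozhukov, V. and Kato, K. (2015). Uniform post-selection inference for least absolute deviation regression and other Z-estimation problems. *Biometrika* **102**, 77–94.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. *Journal of the American Statistical Association* **114**, 749–758.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* **6**, 1–8.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics* **45**, 615–646.

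Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 1148–1185.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. *arXiv:2604.01470*.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

Chernozhukov, V. and Shi, C. (2026). Higher-order deep debiasing for nonlinear functionals of regression. *arXiv:2612.28523*.

Deng, Y., Wang, Y., Gu, Y., Wang, Y. and Zeng, D. (2025). Debiased inference for high-dimensional regression models based on profile M-estimation. *arXiv:2512.12003*.

Giessing, A. and Wang, J. (2023). Debiased inference on heterogeneous quantile treatment effects with regression rank scores. *Journal of the Royal Statistical Society, Series B* **85**, 1561–1588.

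Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. *arXiv:2606.06368*.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *The Annals of Statistics* **49**, 3206–3227.

Hong, H., Mahajan, A. and Nekipelov, D. (2015). Extremum estimation and numerical derivatives. *Journal of Econometrics* **188**, 250–263.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15**, 2869–2909.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, 357–384. Cambridge University Press.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. Institute of Mathematical Statistics.

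van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics* **42**, 1166–1202.

van der Laan, L., Carone, M., Bibaut, A., Kallus, N. and Luedtke, A. (2025). Automatic debiased machine learning for functionals of nonparametric M-estimands. *arXiv:2501.11868*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 365–372.

Wang, Y., Zeng, D., Wang, Y. and Tong, X. (2024). One-step regularized estimator for high-dimensional regression models. *Statistica Sinica* **34**, 2089–2113.

Yan, Y., Wang, X. and Zhang, R. (2023). Confidence intervals and hypothesis testing for high-dimensional quantile regression: Convolution smoothing and debiasing. *Journal of Machine Learning Research* **24**.

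Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B* **76**, 217–242.
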